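# Infinite-Width Neural Prior = Solomonoff Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which functions does a very wide neural network compute when its weights are drawn at random? We answer this for a looped transformer with hard attention, a fixed number of heads, and i.i.d. weights in the usual fan-in scaling. When all layer widths tend to infinity, the limiting distribution over functions equals Solomonoff's universal prior up to constant factors, from above and from below, on every event. The weights may be Gaussian or of constant precision, even $\pm1$. Bayesian inference with this network is therefore universal induction, and a random interpolating network learns any computable $f$ from $O(K(f))$ samples at every sufficiently large width. The proof constructs no weights. At infinite width the attention scores form a Gaussian field. With positive probability this field runs a universal machine, which reads its program from the fine structure of the same field.

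## 1. Introduction

Heavily overparametrized networks can fit almost anything, yet they tend to settle on simple explanations. One proposed reason is that simple functions occupy most of the parameter space, so that random weights imitate the universal prior of Solomonoff (1964) (Valle-Pérez et al., 2019; Mingard et al., 2025). Under that prior, a function $f$ has probability at least of order $2^{-K(f)}$, where $K(f)$ is the length of its shortest self-delimiting program.

One half of this proposal is general: no effective sampling procedure can exceed the universal prior by more than a constant factor. Learning needs the other half, namely that *every* simple function receives its share of the probability. To explain overparametrized learning, this share must also survive as the width grows.

Mușat (2026) proved the analogous statement for global optima. The smallest weight norm of a constant-precision looped transformer computing $f$ is asymptotically proportional to $K(f)/\log K(f)$. For full priors, the evidence in that paper points the other way. With i.i.d. weights and growing size, either almost all networks are silent, or the expected norm diverges and small-norm networks have vanishing probability. The paper asks whether priors of the second kind can induce a non-degenerate prior over programs, and considers agreement with the universal posterior unlikely.

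We show that, once the block is normalized in the standard way, such priors induce the universal prior itself. Let $F_n:\Sigma^*\rightharpoonup\Sigma^*$ be the partial function computed by the random looped transformer of width $n$ defined in Section 3. Let $\mathbf M$ be the distribution of the partial function computed by a universal machine whose program consists of fair coin flips.

**Theorem 1.** *Fix any number $H\ge1$ of heads, any positive rational gains, and a Gaussian or constant-precision weight distribution. As $n\to\infty$, the runs of the network converge in distribution to those of a random partial function $F_\infty$. There are constants $0<c\le C$ such that, for every measurable set $\mathcal E$ of partial functions,*
$$c\,\mathbf M(\mathcal E)\;\le\;\mathbb P(F_\infty\in\mathcal E)\;\le\;C\,\mathbf M(\mathcal E).$$
*In particular, $\mathbb P(F_\infty(s)=y)$ is within constant factors of $2^{-K(y\mid s)}$.*

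Convergence of runs means joint convergence of all emissions and halting decisions, on any finite set of inputs and over any finite number of steps. When the gain $\beta$ of the loop is small, we also obtain exact computation on all inputs at finite width.

**Theorem 2.** *There is $\beta_0>0$, depending on the other hyperparameters, such that for each $\beta\le\beta_0$ there is $c>0$ with*
$$\liminf_{n\to\infty}\;\mathbb P(F_n=f)\;\ge\;c\,2^{-K(f)}\qquad\text{for every total computable }f.$$

The usual way to bound such a probability is to build a network for $f$ and count the weights that imitate it. This incurs a cost that grows with the width. We work instead with the one part of the recurrence that does not average out: the choices made by the attention heads. The proof has three steps.

1. The state of a position encodes the tree of its past attention choices. Every rule that looks at a bounded part of this tree lies in the Cameron–Martin space of the limiting score field.
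2. Some such rule simulates a Turing machine while visiting only a small set of trees. The random field follows this rule forever with positive probability.
3. By forcing close contests between two keys, the machine measures a real number that depends only on the field. Its law dominates a multiple of Lebesgue measure, so its digits serve as a random program.

**Paper Overview.** Section 2 covers earlier work. Sections 3 and 4 define the network and its limit. Section 5 proves the upper bound. Section 6 develops the lower bound, and Section 7 completes both theorems. Section 8 derives generalization bounds. Section 9 shows that no Gaussian process classifier has the same property, and Section 10 discusses the results.

## 2. Related Work

### 2.1 Occam's Razor in Deep Learning

Dingle et al. (2018), Valle-Pérez et al. (2019) and Mingard et al. (2025) support the simplicity bias of parameter-function maps with upper bounds on probability and with experiments. Shaw et al. (2026) obtain asymptotically optimal codes from specially designed priors on transformer weights. Grau-Moya et al. (2024) train networks on the outputs of random programs. The closest work is Mușat (2026), from which we take the question and the computational conventions.

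### 2.2 Infinite Width

Wide feedforward and recurrent networks converge to Gaussian processes (Neal, 1996; Yang, 2019), also for non-Gaussian weights (Golikov & Yang, 2022). Attention layers do so when the number of heads diverges (Hron et al., 2020). In that regime, Davidovich & Ringel (2026) give upper bounds on the computations a transformer can learn.

With finitely many heads, the scores remain random and the limit is not Gaussian (Hron et al., 2020; Sakai et al., 2025). Zhu & Li (2027) derive this limit for deep and looped softmax transformers with Gaussian weights. Our Proposition 3 is the counterpart of their result for hard attention and general weights. Our contribution is to identify the resulting prior over unbounded computations.

### 2.3 Random Interpolators

Buzaglo et al. (2024) show that random interpolating networks learn narrow teachers, with bounds that grow with the width of the student. Henry et al. (2026) give bounds of a similar kind for transformers. Vaintrob & Hänni (2026) prove width-robust learnability for mean-field networks by cloning a narrow teacher. These results measure a target by the size of a teacher network. Ours covers every computable target, at cost $K(f)+O(1)$.

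### 2.4 Looped Neural Nets

Turing completeness of transformers is usually proved with hand-built weights (Pérez et al., 2021; Giannou et al., 2023; Mușat, 2026). Looped models trained at scale use a linear adapter between loops, re-inject the input, and normalize the state (Bansal et al., 2022; Geiping et al., 2025). We adopt these three features.

## 3. Wide Looped Transformer

We use the looped transformer of Mușat (2026), with fan-in scaling and with the adapter, input injection and normalization just mentioned.

### 3.1 Random Weights

Fix a finite alphabet $\Sigma\supseteq\{\mathtt0,\mathtt1\}$, a number of heads $H\ge1$, a radius $R\ge1$, and rational gains $\alpha,\beta,\gamma>0$. The embedding dimension, the MLP dimension and the head dimension $h$ are fixed positive integer multiples of the *width* $n$. For activation vectors we write $\langle\mathbf u,\mathbf v\rangle=\mathbf u^\intercal\mathbf v/\dim\mathbf u$, and $\|\cdot\|$ for the corresponding norm.

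The weight distribution $\mathcal D$ has mean zero and variance one. It is either Gaussian, or takes finitely many computable values with rational probabilities. All weights are independent samples from $\mathcal D$. Embeddings and positional biases are used as sampled. Every other matrix, including the readouts, is divided by the square root of its number of columns. The expected number of non-zero weights diverges with $n$.

### 3.2 Input

On input $s$, positions $0,\dots,|s|+1$ carry the tokens $\mathtt{BOS}\,s\,\mathtt{EOS}$. One position with token $\mathtt{EXT}$ is appended after each step. A position with token $a$ starts in the state $\mathbf e_a$, the embedding of $a$.

### 3.3 Transformer Block

Let $\mathbf x_j$ be the state of position $j$ and $a_j$ its token. Head $k$ at position $j$ selects the leftmost position $i=i_k(j)$ that maximizes
$$h^{-1/2}(\mathbf K^{(k)}\mathbf x_i)^\intercal(\mathbf Q^{(k)}\mathbf x_j)+\mathrm{pos}^{(k)}(i-j).$$
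The bias $\mathrm{pos}^{(k)}(r)$ is a weight for $|r|\le R$ and is zero otherwise. All positions are then updated by
$$
\begin{aligned}
\mathbf u_j&=\mathbf x_j+\gamma\textstyle\sum_{k=1}^H\mathbf O^{(k)}\mathbf V^{(k)}\mathbf x_{i_k(j)},\\
\mathbf z_j&=\mathbf u_j+\alpha\sqrt2\,\mathbf W_{\rm out}\,\mathrm{ReLU}(\mathbf W_{\rm in}\mathbf u_j),\\
\mathbf x_j^+&=\mathrm{Norm}(\mathbf e_{a_j}+\beta\,\mathbf W_{\rm loop}\mathbf z_j),
\end{aligned}\tag{1}
$$
where $\mathrm{Norm}(\mathbf v)=\mathbf v/\|\mathbf v\|$ and $\mathrm{Norm}(0)=0$.

### 3.4 Emitting Output & Halting

After each step, linear readouts of position $0$ give an emit value, a halt value, and one score for each letter of $\Sigma$. A positive emit value appends the first letter of highest score to the output. A positive halt value then ends the run. If the run never ends, $F_n(s)$ is undefined. Once the weights are drawn, the network is deterministic.

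## 4. Formal Definition

**Definition (Universal prior).** Let $T_0,T_1,\dots$ be a standard enumeration of Turing machines with an oracle $Z\in\{0,1\}^{\mathbb N}$, and let $U^{1^i0Z}=T_i^Z$. The *universal prior* $\mathbf M$ is the law of the partial function $U^Z$ for uniformly random $Z$. Measurable sets are generated by the events $\{F:F(s)=y\}$.

Every total computable $f$ has a prefix $\pi$ of length $K(f)+O(1)$ such that $U^{\pi Z}=f$ and $U$ never reads past $\pi$. By the coding theorem, $\mathbf M(F(s)=y)$ is within constant factors of $2^{-K(y\mid s)}$ (Li & Vitányi, 2019).

**Definition (History).** A *history* is a finite tree. It is either a *leaf*, which is a token, or a *node* $\tau=(\tau_0,\dots,\tau_H)$, whose children are histories. The token of a node is the token of $\tau_0$. The *cut* $\tau|\ell$ replaces each subtree rooted at depth $\ell$ by its token.

A new position holds a leaf. After a step, it holds the node formed by its old history and the $H$ histories it selected. Its state is then a vector $\mathbf x_n(\tau)$, defined for every history $\tau$ by recursion on (1). These vectors do not depend on the key, query, positional or readout weights.

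**Definition (Field).** A *field* consists of real functions $B_1,\dots,B_H$ of two histories, and real functions $r_o$ of one history for $o\in\Sigma\cup\{\mathtt{emit},\mathtt{halt}\}$. A function or field is *local* if, for some $\ell$, it depends only on the cuts of its arguments at depth $\ell$.

A field and a choice of positional biases determine a *run* on each input. We use $B_k(\tau,\sigma)$ as the content score of key $\tau$ for query $\sigma$, and $r_o$ as the readouts. The network executes exactly the run of the field $G_n$ formed by its own scores and readouts on the vectors $\mathbf x_n(\tau)$.

We now describe the limit of $G_n$. Define $\lambda\in(0,1)$ by $\lambda/(1-\lambda)=\beta^2(1+\alpha^2)(1+H\gamma^2)$. Let
$$\kappa(x)=\frac{\sqrt{1-x^2}+(\pi-\arccos x)\,x}{\pi},\qquad \varphi(x)=\frac{x+\alpha^2\kappa(x)}{1+\alpha^2}.$$
Here $\kappa(x)=2\,\mathbb E[\mathrm{ReLU}(\zeta)\mathrm{ReLU}(\zeta')]$ for standard Gaussians with correlation $x$ (Cho & Saul, 2009). We have $\kappa(0)=1/\pi$ and $\kappa'(x)=\frac12+\frac1\pi\arcsin x$. Hence $\varphi(1)=1$ and $\frac12\le\varphi'\le1$ on $[0,1]$. The Taylor coefficients of $\varphi$ are non-negative, and those of even degree are positive.

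For a token $a$, let $f_a(\tau)$ equal $1$ if $\tau$ is the leaf $a$, equal $\sqrt{1-\lambda}$ if $\tau$ is a node with token $a$, and equal $0$ otherwise. Define recursively
$$\Gamma(\tau,\tau')=\sum_af_a(\tau)f_a(\tau')+\lambda\,\varphi\!\left(\frac{\Gamma(\tau_0,\tau_0')+\gamma^2\sum_{k=1}^H\Gamma(\tau_k,\tau_k')}{1+H\gamma^2}\right),\tag{2}$$
where the second term is omitted unless both arguments are nodes. By induction on height, $\Gamma$ is a positive semidefinite kernel with $0\le\Gamma\le1$ and $\Gamma(\tau,\tau)=1$.

**Definition (Infinite-width network).** Let $G$ be the centered Gaussian field with independent components and covariances
$$\mathbb E\,B_k(\tau,\sigma)B_k(\tau',\sigma')=\Gamma(\tau,\tau')\Gamma(\sigma,\sigma'),\qquad\mathbb E\,r_o(\tau)r_o(\tau')=\Gamma(\tau,\tau').$$
Then $F_\infty$ is the function computed by the run of $G$, with independent positional biases drawn from $\mathcal D$.

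Throughout, $c$ and $C$ denote positive constants that may depend on the hyperparameters but not on the width.

## 5. Programs from Weights

We first show that the limit exists and that a program can sample it.

**Proposition 3 (Wide limit).** *The finite-dimensional distributions of $G_n$ converge to those of $G$.*

The proof is in Appendix A. Let $\mathcal H$ be the Cameron–Martin space of $G$, that is, the reproducing kernel Hilbert space (RKHS) of its covariance.

**Lemma 4 (Local rules).** *Every local field belongs to $\mathcal H$. Consequently, any finitely many distinct coordinates of $G$ have a non-singular covariance matrix.*

*Proof.* Let $\mathcal H_\Gamma$ be the RKHS of $\Gamma$. The RKHS of a sum of kernels contains that of each summand, and the RKHS of a product contains products of members (Aronszajn, 1950). Expand $\varphi$ in (2). It follows that $\mathcal H_\Gamma$ contains each $f_a$, and also each function
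$$\mathbf 1\{\tau\text{ is a node}\}\,g_1(\tau_{i_1})\cdots g_j(\tau_{i_j}),\qquad g_1,\dots,g_j\in\mathcal H_\Gamma,\tag{3}$$
with $j\ge0$ even. It therefore contains the constant $1=\sum_af_a+(1-\sqrt{1-\lambda})\mathbf 1\{\text{node}\}$, so odd $j$ are allowed too.

Since $f_a$ takes three values, the indicator of having token $a$ is a polynomial in $f_a$. Applying (3) to $\tau_0$ gives the indicator of being a node with token $a$. Combining it with $f_a$ gives the indicators of being the leaf $a$ and of having token $a$. Thus $\mathcal H_\Gamma$ contains all functions of $\tau|0$.

Now use induction on the depth. If $\omega$ is a leaf, then $\tau|(\ell+1)=\omega$ means $\tau=\omega$. If $\omega$ is a node, the indicator of $\tau|(\ell+1)=\omega$ is $\mathbf 1\{\text{node}\}\prod_i\mathbf 1\{\tau_i|\ell=\omega_i\}$, which has the form (3). There are finitely many cuts of each depth, so $\mathcal H_\Gamma$ contains all local functions. A local function of two histories is a finite sum of products of these, which proves the first claim.

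The indicator of a single history is local. So $\mathcal H$ interpolates arbitrary values on any finite set of coordinates, which proves the second claim. ∎

**Proposition 5 (Network → Program).** *The runs of $G_n$ converge in distribution to those of $G$, and $\mathbb P(F_\infty\in\mathcal E)\le C\,\mathbf M(\mathcal E)$ for all measurable $\mathcal E$.*

*Proof.* Among the distinct histories present, head $k$ at a position $j$ holding $\sigma$ selects a $\tau$ that maximizes
$$B_k(\tau,\sigma)+\max\{\mathrm{pos}^{(k)}(i-j):i\text{ holds }\tau\}.$$
By Lemma 4 and the independence of the biases, almost surely no two of these values ever tie for $G$. Likewise, no readout vanishes and no two letter scores tie. Finitely many steps on finitely many inputs involve a fixed finite set of coordinates. Their outcome is therefore an almost surely continuous function of these coordinates and the biases, and Proposition 3 gives the convergence.

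The kernel $\Gamma$ is computable and all finite covariance matrices are non-singular. Enumerate the coordinates of $G$ and apply the Cholesky decomposition. This lets an oracle machine turn fair bits into one sample of $G$ and of the biases, the same for every input, to any requested precision. It can then execute the run, since almost surely every comparison is strict. So $F_\infty$ has the law of $T_i^Z$ for some $i$, and $\mathbf M(\mathcal E)\ge2^{-i-1}\mathbb P(F_\infty\in\mathcal E)$. ∎

*Remark.* Ties between different histories have vanishing probability over any finite horizon. Averaging on ties, as in Mușat (2026), therefore gives the same limit.

## 6. Weights from Programs

For the lower bound, the random field must follow a prescribed rule on all inputs and for all time. We first find a set of histories on which it can be controlled uniformly.

### 6.1 Fading Memory

Write $D=1-\Gamma$ and $\mu=\lambda\min(1,\gamma^2)/(2+2H\gamma^2)$.

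**Lemma 6.** *If $\tau|\ell=\tau'|\ell$, then $D(\tau,\tau')\le\lambda^\ell$. Otherwise $D(\tau,\tau')\ge c\,\mu^\ell$.*

*Proof.* If the tokens differ, or exactly one history is a leaf, then $D\ge\min(1-\lambda,\,1-\sqrt{1-\lambda})$. For two nodes with the same token, (2) gives $D=\lambda(1-\varphi(1-\bar D))$, where $\bar D$ is the weighted average of the $D(\tau_i,\tau_i')$. The bounds on $\varphi'$ yield
$$\mu\max_iD(\tau_i,\tau_i')\le D(\tau,\tau')\le\lambda\max_iD(\tau_i,\tau_i').$$
Both claims follow by induction on $\ell$. ∎

Define the *palette* histories by $y_0=\mathtt{EXT}$ and $y_{a+1}=(y_a,y_0,\dots,y_0)$. A new position passes through $y_0,y_1,\dots$ as long as all its heads select the last position.

Call a history *thin* if, for every $d$, it has at most $(d+2)^2$ distinct non-palette subtrees rooted at depth $d$. Since $y_a|\ell=y_{\min(a,\ell)}$, cuts of thin histories are thin.

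For a field $N$, let $\|N\|_*$ be the supremum of its absolute values over thin arguments. Let $\mathcal B$ be the closure of the local fields in this norm, identifying fields that agree on thin arguments. It is a separable Banach space. Let $\Delta_\ell(N)$ be the largest change in a value of $N$ when its thin arguments are cut at depth $\ell+1$ instead of $\ell$. Fix a rational $\vartheta\in(\sqrt\lambda,1)$.

**Lemma 7 (Regularity).** *There are at most $\exp(C(\ell+2)^4)$ thin histories of height at most $\ell$. Almost surely $\sum_\ell\vartheta^{-\ell}\Delta_\ell(G)<\infty$, and hence $G\in\mathcal B$.*

*Proof.* Such a history has at most $\ell+1$ levels, each with at most $2(\ell+2)^2$ distinct subtrees. Each subtree is described by a token or by $H+1$ pointers into the next level. This gives the count.

By Lemma 6, $\Delta_\ell(G)$ is the largest absolute value among $\exp(C(\ell+2)^4)$ centered Gaussians of variance at most $4\lambda^\ell$. Hence $\mathbb E\Delta_\ell(G)\le C(\ell+2)^2\lambda^{\ell/2}$, and the series has finite mean. Finally, cutting all arguments at depth $\ell$ gives a local field within $\sum_{i\ge\ell}\Delta_i(G)$ of $G$. ∎

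### 6.2 Running a Machine in the Attention Pattern

A *probe machine* is a Turing machine with one two-way infinite tape and one extra instruction. We regard it as a cellular automaton with blank symbol $\square$. Exactly one cell carries a *head symbol*, which records the state, the scanned letter, and whether to emit a letter or halt. A step replaces each cell by $\mathrm{next}(\text{left},\text{self},\text{right})$, where $\mathrm{next}(\square,\square,\square)=\square$. Initially, cells $1,\dots,|s|$ hold the input and cell $|s|+1$ holds the starting head symbol.

Fix an integer $q>\mu^{-6}$ and reserve the symbols
$$+,\ -,\ ?,\ 1,\dots,q,\ \hat1,\dots,\hat q.$$
To *probe* a word $w\in[q]^\ell$, the machine writes $w_\ell\cdots w_1$ to the right of cell $|s|+1$ and of all other non-blank cells. Its head then crosses the word from left to right, one cell per step, appearing as $\hat w_r$ on the letter $w_r$. On the blank cell after the word it appears as $?$. In the next step, $?$ turns into one of the head symbols $+$ and $-$. This *answer* is supplied from outside.

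Give the $m$ non-blank symbols the *codes* $y_1,\dots,y_m$, starting with the reserved symbols in the order listed. A history $\tau$ *displays* a symbol if $\tau_1$ is its code, and displays $\square$ otherwise. So a position writes a symbol by attending to its code.

The simulation spends three steps on each machine step. Every position looks left twice and then writes, where writing $\square$ means looking left again. As in the usual one-way simulation of cellular automata, the tape drifts right by one position per machine step.

We need the history that this produces at the end of a probe. For $w\in[q]^{\mathbb N}$, the symbol $r$ cells to the left of the probe cell, $e\ge0$ machine steps before the head reaches it, is
$$
a_e(r)=\begin{cases}w_r&r\ge1,\ r\ne e,\\ \hat w_r&r=e\ge1,\\ ?&r=e=0,\\ \square&\text{otherwise.}\end{cases}
$$
For $0\le i\le d$, define infinite trees, all of whose tokens are $\mathtt{EXT}$, by
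$$X_{i,d}=(X_{i,d+1},\,V_{i,d},\,y_0,\dots,y_0).\tag{4}$$
Here $V_{i,d}$ is the code of $a_e(i-e-1)$ if $d=3e+2$ and this symbol is not blank. Otherwise $V_{i,d}=X_{i+1,d+1}$. The tree $X_{i,d}$ describes the position $i$ places to the left, $d$ steps earlier.

Put $X^\ell(w)=X_{0,0}|\ell$. This history is thin and depends only on $w_1,\dots,w_\ell$. It does not depend on the machine. For a field $N$ with first component $B_1$, let
$$Y_N(\sigma)=B_1(y_1,\sigma)-B_1(y_2,\sigma)$$
be its preference for the code of $+$ over the code of $-$.

Since $\mathcal D$ is centered and non-degenerate, there are $0<b_0\le b_1$ for which the following event has positive probability: $\mathrm{pos}^{(1)}(-1)\ge b_0$, all other biases of head 1 are at most $0$, and all biases lie in $[-b_1,b_1]$. Call such biases *favorable*, and put $\varepsilon=b_0/5$.

**Proposition 8 (Universality).** *For every probe machine there is a local field $g$ with the following property. Suppose the biases are favorable and $\|N\|_*\le2\varepsilon$. Then, on every input, the run of $g+N$ emits and halts like an execution of the machine. In this execution, each probe of a word $w\in[q]^\ell$ is answered by the sign of $Y_N(\sigma)$, for some thin $\sigma$ with $\sigma|\ell=X^\ell(w)$. If $Y_N(\sigma)=0$, either answer may occur.*

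The construction is in Appendix B.

### 6.3 Reading a Program from the Field

Individual answers are biased and correlated, and $\sigma$ may depend on the input. They cannot serve directly as a program. We use their frequency instead.

For $N\in\mathcal B$, the limit $Y_N(w)=\lim_\ell Y_N(X^\ell(w))$ exists uniformly in $w\in[q]^{\mathbb N}$. With $w$ uniformly distributed, define
$$\Theta(N)=\Pr_w\,[\,Y_N(w)>0\,]\in[0,1].$$

**Definition (Tame field).** A field $N\in\mathcal B$ is *$L$-tame* if

- (T1) $\|N\|_*\le\varepsilon$;
- (T2) $|Y_N(\sigma)-Y_N(w)|\le L\vartheta^\ell$ whenever $\sigma$ is thin and $\sigma|\ell=X^\ell(w)$;
- (T3) $\Pr_w[Y_N(w)\in I]\le L|I|$ for every interval $I$.

**Proposition 9 (Random program).** *There is an integer $L$ with the following property. For every local field $g$ there is $c_g>0$ such that, for all Borel sets $E\subseteq[0,1]$,*
$$\mathbb P\big(G-g\text{ is $L$-tame and }\Theta(G-g)\in E\big)\;\ge\;c_g\,\mathrm{Leb}(E).$$

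It matters that $L$ does not depend on $g$, because the machine will need to know $L$.

*Proof. Part I, Bounded Density.* By Lemma 7, $G$ almost surely satisfies (T2) for some finite $L$. We prove the same for (T3), using the Fourier method for projections and local times (Kaufman, 1968; Berman, 1969).

Suppose $w_r\ne w_r'$. Starting at $X_{0,0}$, follow the children $1,1,0$ a total of $r$ times, and then the children $1,0$. This path reaches $X_{2r+1,\,3r+2}$, whose child $1$ is the code of $\hat w_r$. Reserved codes have height at most $2q+3$. So the trees for $w$ and $w'$ have different cuts at depth $3r+2q+6$. By Lemma 6,
$$\mathrm{Var}\big(Y_G(w)-Y_G(w')\big)=\lim_\ell4D(y_1,y_2)\,D\big(X^\ell(w),X^\ell(w')\big)\ge c\,\mu^{3r}.$$

Let $\nu$ be the law of $Y_G(w)$ for uniform $w$, given $G$. Two independent words first differ at index $r$ with probability at most $q^{1-r}$. Using $e^{-x}\le x^{-2}$,
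$$\mathbb E|\hat\nu(t)|^2=\mathbb E_{w,w'}\exp\!\Big(-\tfrac{t^2}2\mathrm{Var}\big(Y_G(w)-Y_G(w')\big)\Big)\le\frac C{t^4}\sum_{r\ge1}(q\mu^6)^{-r}.$$
The sum is finite by the choice of $q$. Hence $\mathbb E|\hat\nu(t)|\le\min(1,Ct^{-2})$, and $\hat\nu$ is almost surely integrable. By Fourier inversion, $\nu$ has a bounded density.

*Part II, One Gaussian Direction.* Let $g_0$ be the local field with $B_1(\tau,\sigma)=\mathbf 1\{\tau=y_1\}$ and all other components zero. Then $Y_{g_0}\equiv1$, so adding a multiple of $g_0$ preserves (T2) and (T3).

For $g\in\mathcal H$, let $I(g)$ be the Paley–Wiener integral, the linear functional of $G$ with $\mathbb E[I(g)G]=g$. By Lemma 4 we may write
$$G=G'+\xi g_0,\qquad\xi=I(g_0)/\|g_0\|_{\mathcal H}^2,$$
where $\xi$ is a non-degenerate Gaussian independent of $G'$.

The field $G'$ is a centered Gaussian element of the separable space $\mathcal B$, so every ball around $0$ has positive probability. Indeed, for any radius some ball of that radius has positive probability, and $(G'-G'')/\sqrt2$ has the law of $G'$ for an independent copy $G''$. By Part I we can therefore fix $L$ such that the event
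$$\Omega=\{\|G'\|_*\le\varepsilon/4,\text{ and $G'$ satisfies (T2) and (T3)}\}$$
has positive probability.

Let $J=[-3\varepsilon/4,\,3\varepsilon/4]$. On $\Omega$, the field $G'+xg_0$ is $L$-tame for every $x\in J$. Since $|Y_{G'}|\le\varepsilon/2$, the map $x\mapsto\Theta(G'+xg_0)$ runs from $0$ to $1$ on $J$. By (T3) it is $L$-Lipschitz. It maps the preimage of $E$ onto $E$, so
$$\mathrm{Leb}\{x\in J:\Theta(G'+xg_0)\in E\}\ge\mathrm{Leb}(E)/L.\tag{5}$$

*Part III, Shifting to the Rule.* By Lemma 4, $g\in\mathcal H$. The Cameron–Martin formula (Bogachev, 1998) states that, for measurable $\mathcal A$,
$$\mathbb P(G-g\in\mathcal A)=\mathbb E\big[\mathbf 1_{\mathcal A}(G)\exp\big(-I(g)-\tfrac12\|g\|_{\mathcal H}^2\big)\big].$$
Write $I(g)=I'+\xi\langle g,g_0\rangle_{\mathcal H}$, where $(G',I')$ is independent of $\xi$. Choose $b$ such that $\Omega'=\Omega\cap\{I'\le b\}$ has positive probability. On $\Omega'\cap\{\xi\in J\}$ the exponential is bounded below by a positive constant. So is the density of $\xi$ on $J$. Integrating (5) over $\Omega'$ proves the claim. ∎

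## 7. Equivalence of the Neural Prior and the Universal Prior

Take $L$ from Proposition 9 and put $\eta_\ell=2L^2\vartheta^\ell$. Consider the following probe machine. It runs $U$ on its input and, if $U$ halts, emits the output and halts. Whenever $U$ asks for oracle bit $i$, the machine does the following for $\ell=1,2,\dots$:

1. Probe all words in $[q]^\ell$, and let $\Theta_\ell$ be the fraction of answers $+$.
2. If $[\Theta_\ell-\eta_\ell,\Theta_\ell+\eta_\ell]$ lies inside an open dyadic interval of length $2^{-i}$, return the $i$-th binary digit of the points of that interval.

Let $g$ be the local field that Proposition 8 assigns to this machine.

Suppose the biases are favorable, $N$ is $L$-tame, and $\|N'-N\|_*\le\delta\le\varepsilon$. Consider the run of $g+N'$ on any input. By (T2), the probe of $w_1,\dots,w_\ell$ returns the sign of $Y_N(w)$ whenever $|Y_N(w)|>L\vartheta^\ell+2\delta$. By (T3), every estimate in the run satisfies
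$$|\Theta_\ell-\Theta(N)|\le L(L\vartheta^\ell+2\delta).\tag{6}$$

**Proof of Theorem 1.** Proposition 5 gives the convergence and the upper bound.

For the lower bound, suppose the biases are favorable, $N=G-g$ is $L$-tame, and $\Theta(N)$ is not dyadic. Let $Z$ be the binary expansion of $\Theta(N)$. By (6) with $\delta=0$, every oracle request terminates and returns the correct bit of $Z$, on every input. Hence $F_\infty=U^Z$.

Let $E$ be the set of non-dyadic numbers whose expansion $Z$ satisfies $U^Z\in\mathcal E$. Then $\mathrm{Leb}(E)=\mathbf M(\mathcal E)$. The biases are independent of $G$, so Proposition 9 gives
$$\mathbb P(F_\infty\in\mathcal E)\ge\mathbb P(\text{favorable})\,c_g\,\mathbf M(\mathcal E).$$
The last assertion of the theorem is then the coding theorem. ∎

**Proof of Theorem 2.** *Part I, Uniform Convergence.* Let $\Omega_n$ be the event that all matrices in (1) have operator norm at most $C_0$ and all embeddings have norm in $[0.9,1.1]$. For a suitable constant $C_0$ we have $\mathbb P(\Omega_n)\to1$ (Vershynin, 2018, Theorem 4.4.5).

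On $\Omega_n$, the vector $\beta\mathbf W_{\rm loop}\mathbf z_j$ is a $\beta C_1$-Lipschitz function of the $H+1$ incoming states, measured in their maximum norm, and it vanishes at zero. Let $\beta_0=1/(4C_1)$. For $\beta\le\beta_0$, the argument of $\mathrm{Norm}$ has norm at least $1/2$, and $\mathrm{Norm}$ is $2$-Lipschitz on such vectors. By induction,
$$\|\mathbf x_n(\tau)-\mathbf x_n(\tau')\|\le3\cdot2^{-\ell}\qquad\text{whenever }\tau|\ell=\tau'|\ell.$$

Condition on the weights in (1). Each readout increment in $\Delta_\ell(G_n)$ has sub-Gaussian norm $O(2^{-\ell})$. Each score increment is $h^{-1/2}$ times a sum of $h$ independent centered variables with sub-exponential norm $O(2^{-\ell})$. By Bernstein's inequality it also has sub-exponential norm $O(2^{-\ell})$. The count in Lemma 7 gives
$$\mathbb E[\Delta_\ell(G_n)\mid\Omega_n]\le C(\ell+2)^42^{-\ell},$$
uniformly in $n$. So cutting arguments at depth $\ell$ approximates $G_n$ in $\|\cdot\|_*$, uniformly in $n$. Together with Proposition 3 and Lemma 7, this shows that $G_n$ conditioned on $\Omega_n$ converges in law to $G$ in $\mathcal B$.

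*Part II, An Open Set of Fields.* Let $\pi$ be the prefix for $f$ from Section 4, and let $E$ be the middle third of its dyadic interval. Choose $\ell_0\ge1$ with $2\eta_{\ell_0}<2^{-|\pi|}/3$, and put $\delta=\min(\varepsilon,L\vartheta^{\ell_0}/2)$. Let $\mathcal O\subseteq\mathcal B$ be the open $\delta$-neighborhood of
$$\{g+N:N\text{ is $L$-tame and }\Theta(N)\in E\}.$$

Take favorable biases and a field in $\mathcal O$. By (6), every estimate with $\ell\le\ell_0$ has error at most $\eta_\ell$. Every request for one of the first $|\pi|$ bits therefore ends by level $\ell_0$ and returns the corresponding bit of $\pi$. So the run computes $f$ on every input. By the portmanteau theorem and Proposition 9,
$$\liminf_n\mathbb P(F_n=f)\ge\mathbb P(\text{favorable})\,\mathbb P(G\in\mathcal O)\ge\mathbb P(\text{favorable})\,c_g\,2^{-|\pi|}/3.$$
Since $|\pi|=K(f)+O(1)$, the theorem follows. ∎

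## 8. Generalization Bounds

Because Theorem 1 compares whole distributions, it carries over to posteriors. The following holds for all gains. We identify a dataset $S$ with the event that a function fits it.

**Corollary 10.** *There is a constant $C$ with the following properties, where $f$ is any total computable function.*

1. *For every finite consistent dataset $S$, the posteriors $\mathbb P(F_\infty\in\cdot\mid S)$ and $\mathbf M(\cdot\mid S)$ are within a factor $C$ of each other.*
2. *On any sequence of inputs labeled by $f$, sequential Bayesian prediction with $F_\infty$ has total log-loss at most $K(f)+C$ bits.*
3. *Draw $M$ inputs independently from any distribution and label them by $f$. Draw a width-$n$ network from the prior, conditioned on fitting them. Then, for every $\eta>0$,*
$$\limsup_{n\to\infty}\;\mathbb P(\text{population error}>\eta)\le C\,2^{K(f)}e^{-\eta M}.$$

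*In the last statement, not halting counts as an error, and the error is $1$ if fitting has prior probability zero.*

*Proof.* The first claim follows by dividing the bounds of Theorem 1. For the second, the total loss telescopes to at most $-\log_2\mathbb P(F_\infty=f)$, and $\mathbb P(F_\infty=f)\ge p:=c\,2^{-K(f)}$.

The third is the usual Occam argument (cf. Buzaglo et al., 2024). A fixed network with error above $\eta$ fits the random sample $S$ with probability at most $e^{-\eta M}$. Hence
$$\mathbb P(\text{error}>\eta)\le\Pr_S\big[\mathbb P(F_n\text{ fits }S)<p/2\big]+(2/p)\,e^{-\eta M}.$$
Fitting $S$ is witnessed after finitely many steps, so $\liminf_n\mathbb P(F_n\text{ fits }S)\ge p$ for every $S$. The first term tends to zero by dominated convergence. ∎

Thus $(K(f)\ln2+\ln(1/\delta)+O(1))/\eta$ samples give error $\eta$ with confidence $1-\delta$ at all sufficiently large widths. No regularization coefficient has to be tuned to the task.

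## 9. Gaussian Process Priors and Universal Priors

Could the classical infinite-width limit, a Gaussian process on inputs, have the same property? It cannot, whatever its mean and kernel. The proof adapts the familiar parity obstruction for kernel methods.

**Proposition 11.** *Let $(W_s)_{s\in\Sigma^*}$ be any Gaussian process. Let $F(s)=\mathtt1$ if $W_s>0$, and $F(s)=\mathtt0$ otherwise. There are events $\mathcal E_d$ with $\mathbf M(\mathcal E_d)\ge c/d^2$ and $\mathbb P(F\in\mathcal E_d)\le C\,2^{-d/5}$.*

*Proof.* Replace identically zero variables by $-1$, and rescale so that $\mathbb EW_s^2=1$. This leaves $F$ unchanged and gives $\mathbb P(|W_s|\le x)\le Cx$.

Restrict to the $M=2^d$ binary inputs of length $d$. For a $\pm1$-valued parity $\chi$, put $\hat W(\chi)=M^{-1}\sum_sW_s\chi(s)$. By Parseval's identity, at least half of the parities satisfy $\mathbb E\hat W(\chi)^2\le2/M$. Let $\mathcal E_d$ be the event that the outputs on these inputs form one of these parities. A machine can choose $d$ with probability $1/(d(d+1))$ and then a uniform parity, so $\mathbf M(\mathcal E_d)\ge c/d^2$.

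On $\mathcal E_d$, the average of $|W_s|$ equals $\hat W(\chi)$ for one of these $\chi$. If the average is at most $x$, then at least half of the $|W_s|$ are at most $2x$. This has probability $O(x)$. By the Gaussian fourth moment and a union bound, the probability that one of these $\hat W(\chi)$ exceeds $x$ is at most $12/(Mx^4)$. Take $x=M^{-1/5}$. ∎

## 10. Discussion

Theorem 1 is consistent with the obstruction of Mușat (2026). Networks of small norm do have vanishing probability. A simple function nevertheless keeps its share, because it is also computed by a non-vanishing fraction of the dense networks of large norm.

In the mechanism above, no individual neuron or weight has a role. Width supplies a feature map rich enough to express every local rule. Hard attention turns approximate scores into exact symbols. Fading memory reduces the infinitely many constraints of an unbounded computation to an event of positive probability. Because memory fades no faster than exponentially, the field retains enough fine structure to supply programs of any length.

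## Limitations & Future Work

Our results concern hard attention with the adapter, input injection and normalization of Section 3. They do not cover softmax at fixed temperature or the unscaled block of Mușat (2026).

The constants are independent of the width and the target, but we expect the lower constant from this proof to be extremely small. Reading a program also takes time exponential in its length.

Theorem 1 sends the width to infinity before the running time. Theorem 2 removes this restriction for the lower bound on computable functions, but only for small loop gain, and it does not estimate the width needed for a given $f$. With constant-precision weights, that width must grow with $K(f)$. Finally, we study Bayesian inference and make no claim about gradient descent.

## Appendix A. A wide transformer has a Gaussian score field

We prove Proposition 3. The main step is a law of large numbers for computations that reuse their matrices, in the style of Yang (2019) and Golikov & Yang (2022). We give a leave-two-out proof that covers ReLU and discrete weights. In this appendix, $|\cdot|$ is the Euclidean norm.

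**Programs.** A *program* is a fixed finite list of vectors $z_1,\dots,z_M$. Each belongs to a layer: the residual stream, the MLP hidden layer, or the value layer of a head. Each is an embedding, a linear combination or ReLU of earlier vectors of its layer, or a product $\mathbf Wz_r$ with a matrix from (1).

Associate with them scalar random variables $\hat z_1,\dots,\hat z_M$. Embeddings become independent samples of $\mathcal D$, and coordinatewise operations are applied as written. For each $\mathbf W$, the products $\mathbf Wz_r$ become a centered Gaussian family with covariances $\mathbb E\hat z_r\hat z_{r'}$. These families are independent of each other and of the embeddings.

**Lemma 12.** *For vectors of the same layer, $\langle z_r,z_{r'}\rangle\to\mathbb E\hat z_r\hat z_{r'}$ in probability. With probability tending to one, all coordinates are $O(\log n)$.*

*Proof.* Let $\omega$ consist of the first two rows of every matrix and the first two entries of every embedding. For $u\in\mathbb R^{2M}$, define $z_r[u]$ by running the program and overwriting, after each line, the first two coordinates of the new vector with the corresponding entries of $u$.

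The vector $z_r[u]$ does not depend on $\omega$, and it depends only on the entries of $u$ for lines up to $r$. Moreover $z_r=z_r[u^*]$, where $u^*$ lists the true first two coordinates.

Condition on all weights outside $\omega$. Except with probability $Ce^{-cn}$, the remaining parts of the matrices have operator norm $O(1)$, and those of the embeddings have length $O(\sqrt n)$. Then $|z_r[0]|=O(\sqrt n)$, and $u\mapsto z_r[u]$ is $O(1)$-Lipschitz.

Let $w$ be a row in $\omega$. The variable $w\cdot z_r[0]$ has sub-Gaussian norm $O(1)$. The process $w\cdot(z_r[u]-z_r[0])$ has increments of sub-Gaussian norm $O(n^{-1/2})|u-u'|$. By Dudley's tail bound in the fixed dimension $2M$ (Vershynin, 2018, Theorem 8.1.6), its absolute value is at most $n^{-1/4}$ on $|u|\le\log^2n$, except with superpolynomially small probability. With a similar exception, all $w\cdot z_r[0]$ and all embedding entries in $\omega$ are at most $\log n$ in absolute value.

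Induction along the program now gives $|u^*|=O(\log n)$ and
$$(\mathbf Wz_r)_i=\mathbf W_{i,:}\,z_r[0]+O(n^{-1/4}),\qquad i=1,2.\tag{7}$$
So, outside the exceptional event, the first coordinate of each vector is $O(\log n)$ and is dominated by a variable with bounded fourth moment. The coordinates of a layer are exchangeable. By a union bound, all coordinates are $O(\log n)$ with high probability, and $n^{-1}\sum_iz_{r,i}^4$ is bounded in probability.

We prove convergence by induction on $M$. Suppose it holds for the lines before $M$. Since $|z_r-z_r[0]|=O(\log n)$, the vectors $z_r[0]$ with $r<M$ have the same limiting inner products, and their entries are $O(\log n)$. Apply Lindeberg's central limit theorem to the independent rows in $\omega$, conditionally on the other weights.

By (7), the first and second coordinates of $(z_1,\dots,z_M)$ converge jointly in law to two independent copies of $(\hat z_1,\dots,\hat z_M)$. By exchangeability, the coordinate average of any bounded continuous function of the vectors in one layer converges in $L^2$ to its expected limit. The fourth-moment bound extends convergence in probability to products. ∎

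**Proof of Proposition 3.** Replace $\mathrm{Norm}$ in (1) by multiplication by $\sqrt{1-\lambda}$. The resulting vectors $\bar{\mathbf x}_n(\tau)$, for finitely many $\tau$, are lines of a program.

We compute their limiting inner products by induction, using Lemma 12. For two nodes, let $x$ be the argument of $\varphi$ in (2). Outputs of different matrices are asymptotically orthogonal to each other and to the embeddings. Hence
$$\langle\mathbf u,\mathbf u'\rangle\to(1+H\gamma^2)\,x,\qquad\langle\mathbf z,\mathbf z'\rangle\to(1+H\gamma^2)(1+\alpha^2)\,\varphi(x).$$
If either history is a leaf, only the embeddings contribute. In all cases $\langle\bar{\mathbf x}_n(\tau),\bar{\mathbf x}_n(\tau')\rangle\to\Gamma(\tau,\tau')$.

In particular $\|\bar{\mathbf x}_n(\tau)\|\to1$. The operator norms are bounded with high probability, so induction on $\tau$ gives $\|\mathbf x_n(\tau)-\bar{\mathbf x}_n(\tau)\|\to0$ in probability. Thus the inner products of the true states converge to $\Gamma$, and their largest entries are $o(\sqrt n)$ in probability.

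Condition on these states. The scores of one head are $h^{-1/2}$ times a sum of $h$ independent centered vectors, one for each row of $(\mathbf K,\mathbf Q)$. These vectors have bounded fourth moments and covariances $\langle\mathbf x_n(\tau),\mathbf x_n(\tau')\rangle\langle\mathbf x_n(\sigma),\mathbf x_n(\sigma')\rangle$. The readouts satisfy Lindeberg's condition by the bound on the entries. Different heads and readouts are conditionally independent, so the central limit theorem completes the proof. ∎

## Appendix B. An attention pattern that simulates a probe machine

We prove Proposition 8. The *age* of a history is the length of its chain of children with index $0$. An *end key* is a leaf $\mathtt{EOS}$ or $\mathtt{EXT}$. At every time, only the last position holds an end key. Write $\sigma_{ij}=(\sigma_i)_j$, and say that a missing subtree displays $\square$. Put $t_0=m+R+2$.

**Attention.** For each query $\sigma$ we give every key a priority in $\{0,1,2\}$. Unspecified priorities are $0$. Heads $2,\dots,H$ always give priority $1$ to end keys. Head $1$ uses the first applicable rule below.

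- **(R1)** If $\sigma$ has token $\mathtt{BOS}$, keys displaying a head symbol get priority $2$, and end keys get priority $1$.
- **(R2)** If $\sigma\in\{y_0,\dots,y_{m-1}\}$, end keys get priority $1$.
- **(R3)** If $\sigma$ has age $t_0-1$ and a token in $\Sigma$, the code of that letter gets priority $1$. If it has age $t_0-1$ and token $\mathtt{EOS}$, the code of the starting head symbol gets priority $1$.
- **(R4)** Otherwise, let $a_-,a_0,a_+$ be the symbols displayed by $\sigma_{11},\sigma_{01},\sigma_{00}$. Replace $a_-$ by $\square$ if $\sigma_1$ has token $\mathtt{BOS}$. If $a_0={?}$, both $y_1$ and $y_2$ get priority $1$. If not, and $\mathrm{next}(a_-,a_0,a_+)\ne\square$, the code of that symbol gets priority $1$.

The scores of $g$ are $3b_1$ times these priorities.

**Readout.** At a history $\sigma$, let $a$ be the symbol displayed by $\sigma_1$. The emit value of $g$ is $b_1$ if $a$ is a head symbol that emits, and $-b_1$ otherwise. The halt value is defined in the same way. A letter has score $b_1$ if $a$ emits it, and score $0$ otherwise.

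All these rules inspect bounded depth, so $g$ is local.

**Effect of the noise.** Suppose all histories present are thin. The field $N$ changes a difference of two scores by at most $4\varepsilon<b_0$, and the biases change it by at most $2b_1$. So each head selects a key of the highest priority present. If all priorities are zero, head $1$ at a position $j\ge1$ selects position $j-1$, because the biases are favorable. The readout decisions are those of $g$.

**Invariants.** We prove the following by induction on the time $t$.

- (I1) An $\mathtt{EXT}$ position of age $a\le m$ holds $y_a$.
- (I2) At time $t=t_0+3v$ with $v\ge0$, each position $j\ge1$ displays tape cell $j-v$ after $v$ machine steps. At all other times every position displays $\square$. Position $0$ always displays $\square$.
- (I3) Every history held at time $t$ is thin.

Rule (R2) gives (I1). In particular, all codes are present from time $m+1\le t_0-1$ onward.

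For (I2), note first that (R1) and (R2) never select a code. Neither does a position that looks left under (R4), because its neighbor either has age greater than $m$ or is not an $\mathtt{EXT}$ position. Rule (R3) applies only at time $t_0-1$, and writes the initial tape.

The three subtrees inspected by (R4) at time $t$, when they exist, were held at time $t-2$. Unless $t=t_0+3v+2$, they all display $\square$, and the position looks left.

Now let $t=t_0+3v+2$. After $v$ machine steps, the non-blank cells lie in $[1-v,\,|s|+1+v]$, so they are displayed in positions $[1,\,|s|+1+2v]$. There are two cases.

- Suppose $1\le j\le|s|+3+2v$. At time $t-2$, all positions up to $j$ have age at least $t_0+v-2\ge m$. Apart from position $0$, they have therefore just looked left twice. So $\sigma_{11},\sigma_{01},\sigma_{00}$ are the histories held at time $t-2$ by positions $j-2,j-1,j$. For $j=1$, the exception in (R4) supplies the missing blank. Position $j$ thus writes the new content of cell $j-v-1$, as required.
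- Suppose $j>|s|+3+2v$. Either (R2) applies, or each inspected subtree is missing, is a palette history, or was held at time $t-2$ by a position at least $j-2$. All of these display $\square$. So position $j$ displays $\square$ next, as required.

For (I3), follow a path of length $d$ down from a history held at time $t$. Each step goes back one unit of time. It stays in place, moves one position left, enters a palette history or the leaf $\mathtt{EOS}$, or jumps from position $0$ to the unique position displaying a head symbol at that time.

Apart from palette histories and the leaf $\mathtt{EOS}$, the endpoint is therefore held at time $t-d$ at most $d$ places to the left of one of at most $d+1$ positions: the starting position and at most $d$ head positions. This leaves at most $(d+1)^2+1\le(d+2)^2$ non-palette subtrees, and completes the induction.

**Output.** At time $t_0+3v+1$, child $1$ of the history at position $0$ displays the head symbol of machine step $v$. At all other times $t\ge1$ it is a leaf. The run therefore emits and halts exactly as the machine does.

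**Probes.** Suppose that cell $p$ holds $?$ after $v$ machine steps, at the end of a probe of $w\in[q]^\ell$. Then $v\ge\ell$ and $|s|+1+\ell<p\le|s|+1+v$. The answer is chosen at time $t=t_0+3v+2$ by position $j=p+v+1$. Let $\sigma$ be its history, which is thin by (I3).

Positions $j-\ell,\dots,j$ all have token $\mathtt{EXT}$. At time $t-\ell$, their ages are at least $t_0+v+1-\ell>t_0$. They therefore follow (R4) throughout the last $\ell$ steps, while their other heads select $y_0$.

Let $0\le i\le d<\ell$. If $d=3e+2$, then by (I2) position $j-i$ at time $t-d$ displays cell $p-(i-e-1)$ after $v-e$ machine steps. This is the symbol $a_e(i-e-1)$. For all other $d$ it displays $\square$. Whenever it displays $\square$, it has just looked left. These are exactly the recursions (4), so $\sigma|\ell=X^\ell(w)$.

Finally, $y_1$ and $y_2$ are held only by the positions of ages $1$ and $2$, which are more than $R$ places from $j$. Their positional biases vanish, and $g$ gives them equal scores. The head therefore selects the code of $+$ if $Y_N(\sigma)>0$, and the code of $-$ if $Y_N(\sigma)<0$. ∎
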